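# Selection of Partially Observed Linear Causal Models: Edge Counts Fail under Bottleneck Faithfulness, Lexicographic Sparsity Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observed linear causal model can be identified as the sparsest graph that generates its mixing matrix, under two graphical conditions and bottleneck faithfulness. Data, however, cannot reject a graph that approximates this matrix arbitrarily well. We ask which notions of sparsity still select the right graph among these additional candidates. The number of edges does not. An identifiable, faithful model with $p$ variables and $\Omega(p^2)$ edges can be a limit of identifiable models with $O(p)$ edges, and BIC is then inconsistent. Every increasing penalty based on numbers of parents also fails. We prove that comparing numbers of children lexicographically succeeds for every faithful model. Among additive comparisons of these numbers it is the only one that does, apart from the treatment of childless variables. Edge counting is reliable for all faithful models exactly when at most three variables are observed.

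## 1 Introduction

Many causal discovery procedures return the graph with the fewest edges among those that fit the data. When all variables are observed, faithfulness justifies this: a graph whose constraints all hold in the data has at least as many edges as the true graph [2, 3]. Adams, Hansen and Zhang [1] carried the sparsity principle over to linear models with arbitrary latent structure. They introduced bottleneck faithfulness, characterized when the true graph is the unique sparsest generator of the mixing matrix, and estimated it by minimizing BIC.

With latent variables, generating a matrix and fitting it are different things. The set of mixing matrices of a graph need not be closed, and a maximized likelihood cannot distinguish this set from its closure. A procedure that tests rank constraints accepts still more graphs. Does faithfulness make the true graph the sparsest of these candidates too? If not, what should be minimized?

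In this work we answer both questions. Edge counting can be wrong by the largest possible order of magnitude (Theorem 1). A lexicographic comparison of degrees is always right (Theorem 3), and we characterize all additive comparisons of degrees with this property (Theorems 2 and 4). Complete proofs are in the supplementary material.

## 2 Problem setup

### 2.1 Notation

Let $\mathbf V=\mathbf F\mathbf V+\varepsilon$ be an acyclic linear model on a set $\mathcal V$ of $p$ variables. The variables in $\mathcal X=\{X_1,\dots,X_n\}$ are observed, and the other $\ell=p-n$ are latent. A **graph** is a DAG on $\mathcal V$ in which every latent variable has a child, and $|G|$ is its number of edges. **Weights on $G$** are matrices $\mathbf F$ that vanish off its edges. They may vanish on edges as well. A child is **pure** if it has only one parent.

Superscripts index columns and subscripts index rows. The mixing matrix $\mathbf M$ consists of the observed rows of $(\mathbf I-\mathbf F)^{-1}$. Its columns are determined by

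$$m_v=e_v+\sum_{c\in \mathrm{Ch}(v)}F^v_c\,m_c, \tag{1}$$

where $e_v$ is the $i$-th unit vector if $v=X_i$ and is zero if $v$ is latent. Let $\mathcal A(G)$ be the set of mixing matrices of weights on $G$, with columns permuted and multiplied by nonzero scalars.

A **bottleneck** from $J$ to $K$ is a set meeting every directed path from $J$ to $K$. Write $b_G(J,K)$ for the least size of one. We use two results of [1].

**Fact 1.** *All weights on $G$ satisfy $\mathrm{Rank}(\mathbf M^J_K)\le b_G(J,K)$ for all $J\subseteq\mathcal V$ and $K\subseteq\mathcal X$. Generic weights give equality throughout.*

Weights giving equality throughout are **bottleneck faithful**. We call $\mathbf M$ **faithful** if it arises from such weights on some graph and its columns are nonzero and pairwise non-proportional. Without the last requirement, the number of noise terms could not be recovered. A graph is **minimal** for $\mathbf M$ if it has the fewest edges subject to $\mathbf M\in\mathcal A(G)$.

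The **bottleneck condition** requires each $\mathrm{Ch}(v)$ to be the unique smallest bottleneck from $\mathrm{Ch}(v)$ to $\mathcal X$. **Strong non-redundancy** requires $\mathrm{Ch}(L)\not\subseteq\mathrm{Ch}(v)\cup\{v\}$ for every latent $L$ and every $v\ne L$.

**Fact 2** ([1], Theorem 3). *If $G$ satisfies both conditions and carries nonzero, bottleneck faithful weights, then $G$ is the only minimal graph for its mixing matrix, up to renaming latent variables.*

### 2.2 Fitting and selection

A graph $H$ can fit $\mathbf M$ in three senses.

1. $H$ **generates** $\mathbf M$ if $\mathbf M\in\mathcal A(H)$.
2. $H$ **approximates** $\mathbf M$ if $\mathbf M$ lies in the Euclidean closure of $\mathcal A(H)$.
3. $H$ is **compatible** with $\mathbf M$ if its nodes can be matched with the columns so that $\mathrm{Rank}(\mathbf M^J_K)\le b_H(J,K)$ for all $J,K$.

Each sense implies the next, since rank cannot increase in a limit.

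A **penalty** is a real function $\pi$ of graphs that ignores the names of latent variables. It is **safe** at $\mathbf M$ if every approximating graph of least penalty is minimal. It is **misled** by $\mathbf M$ if some approximating graph has a smaller penalty than every minimal graph. Section 7 shows that these properties imply, respectively, consistency and inconsistency of penalized estimation.

Define the **degree** $\delta(v)$ as $|\mathrm{Ch}(v)|$ for latent $v$ and $|\mathrm{Ch}(v)|+1$ for observed $v$. Thus a measurement counts as a child. The **profile** of $G$ is $a(G)=(a_1,a_2,\dots)$, where $a_d$ counts the nodes of degree $d$.

For profiles with the same total, write $a\prec b$ if $a_d>b_d$ at the first $d$ where they differ. Equivalently, the increasing list of degrees for $a$ precedes that for $b$ in dictionary order. We then call $a$ **lexicographically sparser**. Deleting an edge always makes a profile lexicographically sparser.

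A **degree penalty** is $\pi_\phi(G)=\sum_v\phi(\delta(v))$ with $\phi$ strictly increasing. We put $\Delta_d=\phi(d+1)-\phi(d)$. Up to a constant, the edge count is the case $\Delta_d\equiv1$.

## 3 Penalties that are misled by identifiable models

Call a penalty **parent-based** if it increases strictly when an edge is added and depends only on the multiset of triples

(observed or latent, number of observed parents, number of latent parents).

This includes every strictly increasing penalty that decomposes over parent sets and treats variables of the same kind alike.

Call $\mathbf M$ **separable** if the matrices $m_vm_v^T$ are linearly independent and their span contains $zz^T$ only when $z$ is a multiple of a column. Such matrices can be recovered from heterogeneous variances.

**Theorem 1.** *In each case below there are graphs $G$ and $H$, both satisfying the bottleneck condition and strong non-redundancy, and a faithful, separable $\mathbf M$, such that $G$ is the only minimal graph for $\mathbf M$ and $H$ approximates $\mathbf M$.*

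*(a) For absolute constants $c,C>0$ and arbitrarily large $p$, we can have $|G|\ge cp^2$ and $|H|\le Cp$. Every latent variable of $G$ has three pure observed children and no parents.*

*(b) For each fixed strictly increasing $\phi$, we can have $\pi_\phi(H)<\pi_\phi(G)$.*

*(c) We can have $\pi(H)<\pi(G)$ for all parent-based penalties at once.*

The order in (a) is optimal, since Corollary 1 below gives $|G|\le n|H|$.

The construction uses latent variables as storage. Suppose the true column of $L$ is $y$. A competing graph can give $L$ the column $y+\eta t$, at a cost in fit that vanishes with $\eta$. Any other variable can retrieve $t$ by pointing to $L$, cancelling $y$, and dividing by $\eta$. Unrelated latent variables thereby become the gates of a linear circuit. Superconcentrators [4, 5] supply circuits of linear size whose matrices have no vanishing minor, so no rank reveals the circuit.

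The graph $H$ of Theorem 1 is compatible with *every* matrix generated by $G$. Choosing the compatible graph with the fewest edges therefore fails in case (a) for all faithful weights on $G$. Approximation is more demanding, and there the failure is confined to a null set.

**Proposition 1.** *Fix a graph whose generic mixing matrix is faithful. For almost all weights on it, the edge count is safe.*

Thus bottleneck faithfulness is enough for identification by edge count, but not for selection by edge count. We now determine what selection under faithfulness alone requires.

## 4 Necessary conditions for safe selection

Let $\iota_d$ denote the change in a profile when one degree is raised from $d$ to $d+1$.

**Proposition 2.** *For all $d\ge2$ and $s\ge0$ there is a faithful $\mathbf M$ with $d+2$ observed and $2s+2$ latent variables, a minimal graph $G$, and an approximating graph $H$ such that*

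$$a(H)-a(G)=2\iota_d-s\,\iota_{d+1}. \tag{2}$$

Two extra edges at one degree can therefore save arbitrarily many at the next. For $d=2$ and $s=3$ the graphs are as follows. The observed variables have no children.

| Latent variable | Children in $G$ | Children in $H$ |
|---|---|---|
| $C_1$ | $X_1,X_2$ | $X_1,X_2,X_3$ |
| $C_2$ | $X_1,X_2$ | $X_1,X_2,X_4$ |
| $Z_j$, $j=1,2,3$ | $X_1,X_2$ | $X_1,X_2$ |
| $U_j$, $j=1,2,3$ | $X_1,X_2,X_3,X_4$ | $C_1,C_2,Z_j$ |
| Number of edges | 22 | 21 |

To include comparisons that are not numerical, define a **razor** to be a total preorder on finitely supported sequences of nonnegative integers that compares $a+c$ with $b+c$ as it compares $a$ with $b$. Applied to profiles, this says that adding the same unrelated subsystem to two graphs does not change the preference between them. A razor is **safe** if, for all $n,p$ and all faithful $\mathbf M$, its most preferred approximating graphs are minimal.

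**Condition 1** (Sink Preference). *Adding $\iota_1$ makes a profile strictly less preferred.*

**Condition 2** (Lexicographic Preference). *On profiles with the same total and the same $a_1$, strict preference coincides with $\prec$.*

**Theorem 2.** *(a) Every safe razor satisfies Conditions 1 and 2.*

*(b) Fix $n$ and $\ell$. If $(\lfloor \ell/2\rfloor-1)\Delta_{d+1}>2\Delta_d$ for some $2\le d\le n-2$, then $\pi_\phi$ is misled by some faithful matrix.*

## 5 Sufficient conditions for safe selection

Throughout this section $\mathbf M$ is faithful. Neither graphical condition of [1] is assumed.

### 5.1 Relations among the columns

Append the $n$ unit vectors to $\mathbf M$, with indices $1',\dots,n'$, and let $E$ index all $p+n$ columns. For $S\subseteq E$, let $r_{\mathbf M}(S)$ be the rank of these columns. Then $\nu_{\mathbf M}(S)=|S|-r_{\mathbf M}(S)$ is the dimension of the space of linear relations supported in $S$. For $J\subseteq \mathcal V$ and $K\subseteq\mathcal X$,

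$$r_{\mathbf M}(J\cup K')=|K|+\mathrm{Rank}(\mathbf M^J_{\mathcal X-K}). \tag{3}$$

A **circuit** is a minimal dependent set. A **flat** is a set whose rank grows when any element is added. The **closure** of a set is the smallest flat containing it.

Equation (1) is a relation supported in

$$D_v=\{v\}\cup\mathrm{Ch}(v)\cup\{i':v=X_i\},\qquad |D_v|=\delta(v)+1 .$$

By acyclicity these $p$ relations are independent, so they form a basis of all relations. They are the rows of the **relation matrix**.

More generally, a **system** $\mathcal D$ is a family of $p$ sets $D_v\subseteq E$ that has distinct representatives. Its profile is defined by the degrees $|D_v|-1$. Take a generic matrix whose $v$-th row has support $D_v$. Let $\nu_{\mathcal D}(S)$ be the dimension of the part of its row space supported in $S$, and put $r_{\mathcal D}(S)=|S|-\nu_{\mathcal D}(S)$. This is the column rank function of any $n\times(p+n)$ matrix whose kernel is that row space.

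The generic rank of a pattern equals the size of its largest matching [21]. Applying the deficiency form of Hall's theorem to the columns outside $S$ gives

$$\nu_{\mathcal D}(S)=\max_I\big(|I|-|D_I-S|\big),\qquad D_I=\bigcup_{v\in I}D_v. \tag{4}$$

We identify a graph with its system. Scaling rows and primed columns turns a generic matrix of this system into a relation matrix, so $r_G$ is the rank function at generic weights. By Fact 1 and (3), after matching nodes with columns, compatibility means $r_{\mathbf M}\le r_G$. Bottleneck faithfulness of weights on $G$ means $r_{\mathbf M}=r_G$.

We call any system with $r_{\mathbf M}\le r_{\mathcal D}$ compatible. It is **reduced** if every $D_v$ is a circuit of $r_{\mathcal D}$, and **tight** if in addition $r_{\mathcal D}=r_{\mathbf M}$.

**Lemma 1.** *Let $q_{\mathcal D}(S)$ count the $v$ with $D_v\subseteq S$. Then $q_{\mathcal D}(S)\le\nu_{\mathcal D}(S)$, with equality if $S$ is a flat of $r_{\mathcal D}$.*

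**Lemma 2.** *A compatible system can be made reduced by deleting elements from its sets, without changing its rank function. For a graph, deleting edges suffices.*

The next lemma is the main step. A system that misses a dependence pays for it at the smallest size at which this happens, whatever it saves at larger sizes.

**Lemma 3.** *Let $\mathcal C$ be tight, and let $\mathcal D$ be compatible and reduced. If $\mathcal D$ is tight, then $a(\mathcal C)=a(\mathcal D)$. Otherwise $a(\mathcal C)\prec a(\mathcal D)$.*

### 5.2 Safety

**Theorem 3.** *The minimal graphs for a faithful $\mathbf M$ are exactly the tight graphs. They all have the same profile, and it is lexicographically sparser than the profile of every other compatible graph.*

In particular, the degree penalty with $\phi(d)=-(p+1)^{-d}$ is safe at every faithful matrix, since it orders profiles by $\prec$. Theorem 1(b) shows that some dependence on the size of the model is unavoidable.

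We also obtain converses to both parts of Theorem 2.

**Theorem 4.** *(a) Every razor satisfying Conditions 1 and 2 is safe.*

*(b) If $(p+1)\Delta_{d+1}\le\Delta_d$ for all $2\le d\le n-2$, then $\pi_\phi$ is safe at every faithful matrix.*

*Both statements remain true when the selection is made among all compatible graphs.*

Conditions 1 and 2 thus characterize safe razors. When a fixed fraction of a large number of variables is latent, the decay rates in Theorems 2(b) and 4(b) differ only by a constant factor.

**Corollary 1.** *If $n\le3$, the edge count is safe at every faithful matrix. If $n\ge4$ and $\ell\ge8$, some faithful matrix misleads it. For every faithful matrix, a minimal $G$ and a compatible $H$ satisfy $|G|\le n|H|$.*

## 6 Relation to existing work

Adams et al. [1] compare graphs that generate $\mathbf M$ exactly, so Theorem 1 does not contradict their identification theorem. It concerns the passage from that theorem to BIC. Their BIC simulations use three observed variables, where Corollary 1 rules out the phenomenon. Cai and Hara [8] recover sparsest graphs with latent confounders from cumulants, under a genericity assumption.

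The closest structural result is due to Dai et al. [7]. They show that two irreducible linear non-Gaussian models, possibly cyclic, are distributionally equivalent exactly when their path ranks agree up to a permutation. They also recover the equivalence class under faithfulness. In our notation this is the case $r_G=r_H$, which we do not claim as new. Selection by sparsity requires comparing graphs with $r_G\le r_H$.

For Gaussian models, Ghassami et al. [9] and Ng et al. [10] prove consistency of scores under a faithfulness assumption covering all equality constraints of all candidates. Asiaee et al. [11] prove generic identification by edge count in mixed graphs and estimate on a compact domain. Proposition 1 uses the same kind of dimension argument. Theorem 3 needs only rank faithfulness and no bound on the parameters. Zhou et al. [12] observe that BIC can fail by overcounting the dimension of a singular model. In Theorem 1 the dimension is counted correctly, since $\dim\mathcal A(G)=|G|+n$ and likewise for $H$.

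Our tools come from matroid theory. The functions $r_G$ are rank functions of strict gammoids, which are the duals of transversal matroids [13, 14], and $r_G\le r_H$ is the weak order. Lemmas 1 and 2 and the equality case of Lemma 3 are versions of classical facts [13, 15], reproved here for convenience. The count $\alpha$ in the proof of Lemma 3 is Mason's [13]. The comparison of exact generators in Theorem 3 is the greedy argument for sparse null bases [16].

It is known that rank inequalities need not describe the closure of a realization space [17, 18]. Our limiting device is familiar from border rank [19], and the link between superconcentrators and nonvanishing minors goes back to Valiant [4]. The rank-one criterion in separability appears in Wang and Seigal [20]. We are not aware of earlier versions of the strict case of Lemma 3, of Theorem 1, or of the characterization of safe razors.

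## 7 Estimation

Fix $n$, $p$ and a faithful $\mathbf M$. We consider two measures of lack of fit.

In the **heterogeneous case**, there are $N$ independent centered Gaussian samples from each of $T$ domains, with second moments $\hat\Sigma_t$. Assume that $\mathbf M$ is separable and that the $T\times p$ matrix of positive noise variances has rank $p$. Set

$$\mathrm{Dev}(H)=\inf\; N\sum_t\Big(\mathrm{Tr}(\Sigma_t^{-1}\hat\Sigma_t)-\log\det(\Sigma_t^{-1}\hat\Sigma_t)-n\Big). \tag{5}$$

The infimum is over covariances produced by common weights on $H$ and domain-specific positive variances. Up to a term independent of $H$, this is the likelihood criterion of [1].

In the **non-Gaussian case**, assume that an estimate $\hat{\mathbf M}$ with unit columns is available, with error $O_P(N^{-1/2})$ up to order and sign. Set $\mathrm{Dev}(H)=N\,\mathrm{dist}(\hat{\mathbf M},\mathcal A(H))^2$.

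**Proposition 3.** *In either case, let $\lambda_N\to\infty$ and $\lambda_N/N\to0$. With probability tending to one:*

*(a) the graphs with $\mathrm{Dev}(H)\le\lambda_N$ are exactly those approximating $\mathbf M$;*

*(b) every minimizer of $\mathrm{Dev}(H)+\lambda_N\pi(H)$ is an approximating graph of least penalty.*

For the models of Theorem 1(a), BIC therefore rejects the true graph with probability tending to one. This remains so when $p$ is known and the search is confined to identifiable graphs. By Theorem 3, choosing a lexicographically sparsest graph subject to $\mathrm{Dev}(H)\le\log N$ returns a minimal graph with probability tending to one. Under the hypotheses of Fact 2, it returns the true graph.

## 8 Conclusion and discussions

Under bottleneck faithfulness, edge count and lexicographic sparsity choose the same exact generators of a mixing matrix. Only the latter keeps that choice when the candidates are all graphs that fit in the limit, or all graphs that pass the rank constraints. A penalty valid for all faithful models cannot be parent-based, but it can decompose over sets of children.

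Our guarantees are asymptotic, take $p$ as given, and concern exhaustive search. Efficient search remains open, as does a graphical description of the individual models for which edge counting is safe at all faithful weights.

# Supplementary Material

## 1 Proofs and more details

Section 1.3 below is independent of the other proofs and is used in Sections 1.2, 1.4 and 1.5.

### 1.1 Proof of Theorem 1

A **network** is a DAG whose nodes are divided into parentless **roots**, childless **terminals**, and **interior** nodes. It is a **superconcentrator** if, for every $k$, any $k$ roots and any $k$ terminals are joined by $k$ node-disjoint paths. For every $m$ there is a superconcentrator with $m$ roots, $m$ terminals and $O(m)$ nodes and edges [4, 5].

Give a superconcentrator edge weights $f_{uv}$, and let $\mathbf A$ be the matrix of net effects of roots on terminals. Any given minor of $\mathbf A$ equals $\pm1$ when the weights are one on suitable disjoint paths and zero elsewhere. We may therefore fix generic $f$ for which no minor vanishes.

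*The two graphs.* Declare the roots and interior nodes latent. Each terminal may be observed or latent. Give every latent variable three new observed children, its **markers**, with weight one. Assign each interior node two further observed variables, its **spares**. Besides the marker edges:

- $G$ has an edge from every root to every terminal, with weights $\mathbf A$. The spares are isolated.
- $H$ has the network edges, and edges from each interior node to its spares. For each network edge $u\to v$ with $v$ interior, it also has edges from $u$ to the markers of $v$.

For part (c) we add **pads**, identically in both graphs. A pad is a new parentless latent variable with three new markers and at most one further child, chosen among the old nodes. Its edges have weight one. Let $\mathbf M$ be the mixing matrix of $G$.

*Step 1: $H$ approximates $\mathbf M$.* Let $y_v$ be the sum of the unit vectors of the markers of $v$. Put $t_v=m_v$ for terminals and $t_u=\sum_v f_{uv}t_v$ for other network nodes. In $G$, a root $u$ has column $y_u+t_u$, and an interior node $u$ has column $y_u$.

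Let $\theta_v=\eta$ for interior nodes and $\theta_v=1$ otherwise. In $H$, give the network edge $u\to v$ the weight $\theta_uf_{uv}/\theta_v$. Give the accompanying edges to the markers of $v$ the opposite weight, and give the edges to spares weight zero. By (1) and induction from the terminals, each root or interior node $u$ has column $y_u+\theta_ut_u$. As $\eta\to0$, these columns converge to those of $\mathbf M$, and hence so do the columns of the pads.

*Step 2: the graphical conditions.* First omit the pads. In both graphs the observed variables are childless, and each latent variable has at least two pure observed children.

A bottleneck from $\mathrm{Ch}(v)$ to $\mathcal X$ contains each observed child of $v$. For each latent child $c$, it contains $c$ or all pure observed children of $c$. These requirements concern disjoint sets, so $\mathrm{Ch}(v)$ is the unique smallest bottleneck. If $\mathrm{Ch}(L)\subseteq\mathrm{Ch}(v)\cup\{v\}$, then some pure child of $L$ is a child of $v$, so $v=L$.

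Adding a pad does not change paths from old nodes. The pad satisfies the bottleneck condition because its old child, if any, is observed or has at least two observed children. Non-redundancy persists because the pad has pure markers and shares at most one child with any other node.

*Step 3: bottleneck faithfulness.* In the relation matrix of $G$, delete the following in order:

1. the primed columns, then the rows of observed variables;
2. the columns of pads and their markers, then the rows of pads;
3. all remaining columns except those of terminals, then all remaining rows except those of roots.

Each deleted row or column has at most one nonzero entry at the time of deletion. What remains is $-\mathbf A$, up to transposition. Hence any submatrix with at least two nonzero entries in every row and column lies in this block.

Now take a square submatrix whose nonzero entries contain a perfect matching. Expand its determinant along rows or columns with a single nonzero entry for as long as possible. The remainder is empty or is a square submatrix of the block, so the determinant is nonzero. Every submatrix therefore has its generic rank, and $r_{\mathbf M}=r_G$.

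*Step 4: separability.* Suppose $\sum_v\gamma_vm_vm_v^T=zz^T$. Observed variables contribute only diagonal entries. Order the latent variables with pads first and terminals last. In $G$, the markers of a latent variable descend from no later latent variable.

Suppose some latent coefficient is nonzero, and let $L$ be the first such variable. For each marker $i$ of $L$ we have $m_L(i)=1$, and so

$$z_iz_j=\gamma_L\,m_L(j)\qquad\text{for all }j\ne i.$$

The three pairwise products of marker coordinates equal $\gamma_L$, which gives $z_i^2=\gamma_L$. Hence $z=z_im_L\ne0$.

If all latent coefficients vanish, the sum is diagonal. Then $z$ is a multiple of a unit vector, and $z=0$ forces $\gamma=0$. This proves separability. In particular, the columns are nonzero and pairwise non-proportional. By Fact 2, $G$ is the only minimal graph.

*Part (a).* Use a linear-size superconcentrator with $m$ roots, $m$ observed terminals, $h$ interior nodes and $w$ edges. Then

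$$p=5m+6h=\Theta(m),\qquad |G|\ge m^2,\qquad |H|\le4w+3m+5h=O(m).$$

*Part (b).* For every $k\ge3$ there is a finite $k$-regular graph of girth at least ten [6]. Take its $h$ vertices as interior nodes and its $kh/2$ edges as roots. Join each root to its two endpoints, and join each interior node to the same nine observed terminals. Any nine or fewer roots form a forest, so they can be matched to distinct endpoints. The network is thus a superconcentrator.

Roots have degree 12 in $G$ and 11 in $H$. Interior nodes have degree 3 in $G$ and 14 in $H$. Therefore

$$\pi_\phi(H)-\pi_\phi(G)=h\big(\phi(14)-\phi(3)\big)-\tfrac{kh}{2}\Delta_{11},$$

which is negative for large $k$.

*Part (c).* Use the network of (a), with $m$ even and half of the terminals latent. At least $m^2/2$ edges of $G$ enter observed nodes, and $m^2/2$ enter latent nodes, while $|H|=O(m)$. For large $m$, the total in-degree of each kind of node is therefore greater in $G$.

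We add pads and construct a proper supergraph $H^+$ of $H$. Treat each kind separately, and let $v_1,\dots,v_k$ be its old nodes. Add as many pads without an old child as the difference in total in-degree. In $H^+$ only, join these pads to $v_1$.

The in-degrees $g_i$ of $v_i$ in $G$ and $h_i$ in $H^+$ now have the same sum. Hence the cyclic equations

$$h_i+x_i=g_{i+1}+x_{i+1}\qquad(i\bmod k)$$

have an integer solution, which we make nonnegative by adding a constant. In all three graphs, add $x_i$ pads pointing to $v_i$.

Now $G$ and $H^+$ have the same multiset of in-degrees for each kind, and all parents in both are latent. Every parent-based penalty satisfies $\pi(H)<\pi(H^+)=\pi(G)$. ∎

### 1.2 Proofs of Proposition 2 and Theorem 2

*Proof of Proposition 2.* Let $\Lambda=\mathrm{span}(e_1,\dots,e_d)\subset\mathbb R^{d+2}$. Choose $c_1,c_2,z_1,\dots,z_s\in\Lambda$ so that any $d$ vectors among these and $e_1,\dots,e_d$ are independent. Write

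$$z_j=\beta_jc_1+\gamma_jc_2+y_j,\qquad y_j\in\mathrm{span}(e_3,\dots,e_d).$$

By the choice of vectors, all $\beta_j,\gamma_j$ are nonzero and the ratios $\beta_j/\gamma_j$ are distinct. For generic $\xi_j\in\Lambda$, put

$$u_j=\beta_je_{d+1}+\gamma_je_{d+2}+\xi_j .$$

Let $\mathbf M$ have columns $e_i,c_i,z_j,u_j$. It is generated by the graph $G$ in which $C_i$ and $Z_j$ point to $X_1,\dots,X_d$, and $U_j$ points to all observed variables.

To prove faithfulness, note that the primed columns duplicate the observed ones. A set of $d+2$ columns with more than $d$ in $\Lambda$ is dependent for all weights on $G$. It suffices to show that every other set of $d+2$ columns of $\mathbf M$ is independent.

Such a set has at least two columns outside $\Lambda$. Choose two of them, including whichever of $e_{d+1},e_{d+2}$ are present. They are independent modulo $\Lambda$. Subtracting multiples of them turns each remaining $u_j$ into $\xi_j$ plus a vector of $\Lambda$ that does not depend on the remaining $\xi$'s. Generically these vectors complete the set's columns in $\Lambda$ to a basis of $\Lambda$.

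Thus $r_{\mathbf M}=r_G$, and no two columns are proportional. The children of each node have independent columns and nonzero weights, so each $D_v$ is a circuit. Hence $G$ is tight, and it is minimal by Theorem 3.

To obtain $H$, add the edges $C_i\to X_{d+i}$ and replace the children of $U_j$ by $C_1,C_2,Z_j,X_3,\dots,X_d$. This changes the profile as in (2). Give $C_i$ the column $c_i^\eta=c_i+\eta e_{d+i}$. The span of the columns of the children of $U_j$ contains

$$\eta^{-1}\big(\beta_jc_1^\eta+\gamma_jc_2^\eta+y_j-z_j\big)=\beta_je_{d+1}+\gamma_je_{d+2}.$$

It also contains a vector tending to $\xi_j$, because $c_1,c_2,e_3,\dots,e_d$ is a basis of $\Lambda$. So $H$ approximates $\mathbf M$. ∎

*Proof of Theorem 2.* (a) A razor compares two profiles according to their difference. It therefore induces a translation-invariant total preorder on finitely supported integer sequences. Write $x>0$ if adding $x$ makes a profile strictly less preferred.

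All minimal graphs share a profile. Safety thus gives $a(H)-a(G)>0$ whenever $G$ is minimal and $H$ is an approximating graph with a different profile. Taking two isolated observed variables for $G$ and joining them in $H$ gives $\iota_1>0$.

Proposition 2 with $s=2k$ gives $2(\iota_d-k\iota_{d+1})>0$. Hence $\iota_d>k\iota_{d+1}$ for all $d\ge2$ and $k\ge0$. For profiles with the same total and the same first entry,

$$b-a=\sum_{d\ge2}\tau_d\,\iota_d,\qquad \tau_d=\sum_{j>d}(b_j-a_j). \tag{6}$$

If $a\prec b$, the first nonzero coefficient, say $\tau_k$, is positive. Then

$$b-a\ \ge\ \iota_k-\Big(\sum_{d>k}|\tau_d|\Big)\iota_{k+1}\ >\ 0.$$

This is Condition 2.

(b) Apply Proposition 2 with $s=\lfloor\ell/2\rfloor-1$. If $\ell$ is odd, include one more $Z_j$ without a corresponding $U_j$. Add isolated observed variables until there are $n$. Neither change affects the construction. Then $\pi_\phi(H)-\pi_\phi(G)=2\Delta_d-s\Delta_{d+1}<0$, and all minimal graphs have the penalty of $G$. ∎

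### 1.3 Proofs of Theorem 3 and its associated lemmas

#### 1.3.1 Proof of Lemma 1

For the inequality, take $I=\{v:D_v\subseteq S\}$ in (4).

Now let $S$ be a flat, let $I$ attain the maximum in (4), and put $S^+=S\cup D_I$. Then

$$\nu_{\mathcal D}(S^+)\ge|I|=\nu_{\mathcal D}(S)+|S^+-S|.$$

Thus $r_{\mathcal D}(S^+)\le r_{\mathcal D}(S)$, which forces $S^+=S$. Hence $\nu_{\mathcal D}(S)=|I|\le q_{\mathcal D}(S)$. ∎

#### 1.3.2 Proof of Lemma 2

Let $w_v$ be the rows of a generic matrix for $\mathcal D$, and suppose $D_v$ is not a circuit. Since $w_v$ has full support on $D_v$, the vectors of the row space supported in $D_v$ form a space of dimension at least two. This space contains a nonzero $u$ in the span of the other rows.

Choose $c$ with $u(c)\ne0$, and subtract a multiple of $u$ from $w_v$ to cancel its $c$-th entry. The row space is unchanged. Let $\mathcal D'$ result from deleting $c$ from $D_v$. The new matrix has rank $p$ and is supported on $\mathcal D'$, so $\mathcal D'$ is a system. Generic entries maximize all ranks, so $\nu_{\mathcal D'}\le\nu_{\mathcal D}$. The opposite inequality follows from (4). Repeat until all sets are circuits.

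For a graph, $u$ vanishes at any primed element of $D_v$, since that element occurs in no other row. Also $u$ is not supported on $\{v\}$, since $r_{\mathcal D}(\{v\})\ge r_{\mathbf M}(\{v\})=1$. We can therefore choose $c\in\mathrm{Ch}(v)$. ∎

#### 1.3.3 Proof of Lemma 3

In a reduced system, a set of degree $d$ has rank $d$. For a flat $\Phi$ of such a system, let $\alpha(\Phi)$ count the sets whose closure is $\Phi$. Then $a_d$ is the sum of $\alpha$ over the flats of rank $d$. Lemma 1 gives

$$\sum_{\text{flats }\Psi\subseteq\Phi}\alpha(\Psi)=\nu(\Phi). \tag{7}$$

This recursion determines $\alpha$ from the rank function, which proves the case where $\mathcal D$ is tight.

Otherwise, choose a smallest $Z$ with $r_{\mathcal C}(Z)<r_{\mathcal D}(Z)$, and write $|Z|=k+1$. A $\mathcal D$-basis of $Z$ would also have this property, so $Z$ is $\mathcal D$-independent. Its proper subsets are then $\mathcal C$-independent, and $r_{\mathcal C}(Z)=k$.

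The two systems have the same independent sets of size at most $k$. Hence

$$\min(r_{\mathcal C},k)=\min(r_{\mathcal D},k). \tag{8}$$

They therefore have the same flats of rank less than $k$, with the same ranks. By (7) they have the same $\alpha$ on these flats. In particular, $a_d(\mathcal C)=a_d(\mathcal D)$ for $d<k$.

Let $\Phi$ be a $\mathcal C$-flat of rank $k$. By Lemma 1 and compatibility,

$$q_{\mathcal D}(\Phi)\le\nu_{\mathcal D}(\Phi)\le\nu_{\mathcal C}(\Phi)=q_{\mathcal C}(\Phi). \tag{9}$$

A set of degree less than $k$ from either system has the same closure in both. It lies in $\Phi$ exactly when that closure does. The two systems thus have equally many such sets in $\Phi$. Moreover, $\mathcal C$ has no set of degree greater than $k$ in $\Phi$.

By (9), $\mathcal D$ has at most as many sets of degree $k$ in $\Phi$ as $\mathcal C$ does. It has strictly fewer when $\Phi$ is the $\mathcal C$-closure of $Z$, because then $r_{\mathcal D}(\Phi)>k$.

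By (8) and $r_{\mathcal C}\le r_{\mathcal D}$, every set of degree $k$ from either system has $\mathcal C$-rank $k$. It lies in exactly one such $\Phi$. Summing over $\Phi$ gives $a_k(\mathcal D)<a_k(\mathcal C)$. ∎

#### 1.3.4 Proof of Theorem 3

A tight graph $G$ exists, by faithfulness and Lemma 2.

Every tight graph generates $\mathbf M$. Indeed, each $D_v$ is a circuit of $r_{\mathbf M}$, so it supports a relation with no zero coefficient. After rescaling the columns of the observed nodes, these relations take the form (1).

All tight graphs have the profile of $G$, by Lemma 3. Let $H$ be compatible but not tight, and reduce it to $H'$ by Lemma 2. If $H'$ is tight, an edge was deleted, so $a(G)=a(H')\prec a(H)$. If it is not, then $a(G)\prec a(H')\preceq a(H)$.

It remains to show that tight and minimal mean the same. Let $H$ generate $\mathbf M$. Its nodes of degree at most $k$ give independent relations, each supported in a flat of $r_{\mathbf M}$ of rank at most $k$. By Lemma 1, the relations supported in such a flat are spanned by the relations of $G$ whose sets lie in it. These sets have degree at most $k$.

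For every $k$, therefore, $H$ has at most as many nodes of degree at most $k$ as $G$. The degrees sum to the number of edges plus $n$. Hence $|H|\ge|G|$, with equality exactly when the profiles agree. By the comparison of profiles above, this happens exactly when $H$ is tight. ∎

### 1.4 Proofs of Theorem 4 and Corollary 1

**Lemma 4.** *Let $G$ be minimal and $H$ compatible. Some degrees of $H$ (possibly none) can be lowered to give a profile $b$, supported on $\{1,\dots,n\}$, with $b_1=a_1(G)$ and $a(G)\preceq b$.*

*Proof.* No two columns of $\mathbf M$ are proportional, so the nodes of degree one in $G$ are its childless observed variables. For each such $X_i$, let $x_i$ be its column index. In the system of $H$, replace the unique set containing $i'$ by $\{x_i,i'\}$. No degree increases.

The resulting family $\mathcal D$ satisfies $\nu_{\mathbf M}(D_I)\ge|I|$ for all $I$. For the unchanged sets, this follows from Lemma 1 and compatibility. Each replaced set adds a relation involving a primed element that occurs in no other set.

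Hall's condition follows, so $\mathcal D$ is a system. For all $S$ and $I$,

$$\nu_{\mathbf M}(S)\ge\nu_{\mathbf M}(S\cup D_I)-|D_I-S|\ge|I|-|D_I-S|.$$

By (4), $\mathcal D$ is compatible. Reduce it by Lemma 2, and let $b$ be the resulting profile. Its sets are circuits in rank $n$, and none is a singleton, so its degrees lie between $1$ and $n$. The replaced sets survive, so $b_1\ge a_1(G)$. Lemma 3 gives $a(G)\preceq b$, and therefore $b_1=a_1(G)$. ∎

*Proof of Theorem 4.* Let $G$ be minimal, let $H$ be compatible but not minimal, and take $b$ from Lemma 4. By Theorem 3, $a(H)\ne a(G)$. So a degree was lowered, or $a(G)\prec b$, or both.

Under either hypothesis, lowering a degree is a strict improvement. In (a), this follows from Condition 1 for $\iota_1$ and from Condition 2 for the other $\iota_d$. It remains to show that $a(G)$ is strictly preferred to $b$ when $a(G)\prec b$.

In (a), this is Condition 2. In (b), equation (6) shows that the difference in penalties is $\sum_{d=2}^{n-1}\tau_d\Delta_d$. Here $|\tau_d|\le p$, and the first nonzero coefficient $\tau_k$ is at least one. The difference is therefore at least

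$$\Delta_k\Big(1-p\sum_{j=1}^{n-1-k}(p+1)^{-j}\Big)>0. \qquad ∎$$

*Proof of Corollary 1.* For $n\le3$, the hypothesis of Theorem 4(b) is empty. For $n\ge4$ and $\ell\ge8$, apply Theorem 2(b) with $d=2$.

For the last claim, $G$ has $p-a_1(G)$ nodes with children. Each has at most $n$ children, because its set is a circuit. By Theorem 3, $p-a_1(G)\le p-a_1(H)\le|H|$. ∎

### 1.5 Proof of Proposition 1

For a graph $H$ with nodes matched to columns, let $Y(H)$ be the Zariski closure of its column-rescaled mixing matrices. Rescaling a latent column can be absorbed into the weights. Hence $Y(H)$ is parametrized polynomially by the weights and $n$ scales. It is irreducible, of dimension at most $|H|+n$.

Equality holds when $H$ is reduced, because the parametrization is then generically injective. The scale of $X_i$ is the $i$-th entry of its column. The weights are determined by (1), since the columns of the children of any node are independent.

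Let $G_0$ be the given graph, and reduce it to $G$ by Lemma 2. There are finitely many candidates $H$. For almost all weights on $G_0$, therefore, $r_{\mathbf M}=r_{G_0}$, and $\mathbf M\in Y(H)$ only if $Y(G_0)\subseteq Y(H)$.

For these weights $G$ is tight, and every approximating $H$ satisfies $Y(G)\subseteq Y(H)$. Thus $|H|\ge|G|$. If equality holds, irreducibility gives $Y(H)=Y(G)$, and so $r_H=r_{\mathbf M}$. By Lemma 2 and Theorem 3, $H$ has a minimal subgraph. That subgraph has $|G|=|H|$ edges, so it is $H$ itself. ∎

### 1.6 Proof of Proposition 3

We show that $\mathrm{Dev}(H)=O_P(1)$ if $H$ approximates $\mathbf M$, and that otherwise $\mathrm{Dev}(H)\ge cN$ for some $c>0$ with probability tending to one. Both claims follow, since $\mathrm{Dev}\ge0$ and there are finitely many graphs. In the non-Gaussian case, both bounds follow from the triangle inequality.

In the heterogeneous case, suppose first that $H$ approximates $\mathbf M$. The true covariances $(\Sigma_t^0)$ are then a limit of covariances produced by $H$. So $\mathrm{Dev}(H)$ is at most the value of the objective in (5) at $(\Sigma^0_t)$. This value is $O_P(1)$, because the sum vanishes to second order at $\hat\Sigma_t=\Sigma^0_t$.

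Conversely, suppose $(\Sigma^0_t)$ is a limit of covariances produced by $H$. Normalize the nonzero columns of the approximating mixing matrices to unit length, and assign variance zero to any zero column. The variances are then bounded by the traces. Along a subsequence, columns and variances converge, giving

$$\Sigma^0_t=\sum_v\bar\sigma^2_{tv}\,\bar m_v\bar m_v^T .$$

By the assumptions, the $\Sigma^0_t$ span the same $p$-dimensional space as the $m_vm_v^T$. The $p$ matrices $\bar m_v\bar m_v^T$ must therefore be a basis of that space. By separability, the $\bar m_v$ are the columns of $\mathbf M$ up to order and scale. Hence $H$ approximates $\mathbf M$.

It follows that the covariances of a non-approximating graph avoid a fixed neighborhood of $(\Sigma^0_t)$. The $t$-th summand in (5) equals $\sum(\mu-\log\mu-1)$ over the eigenvalues $\mu$ of $\Sigma_t^{-1}\hat\Sigma_t$. It is small only when $\Sigma_t$ is close to $\hat\Sigma_t$. Since $\hat\Sigma_t\to\Sigma^0_t$ in probability, the linear lower bound follows. ∎
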